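# Inapproximability of the Antiferromagnetic Ising and Hard-Core Partition Functions on Ramanujan Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Galanis, Štefankovič and Vigoda, and independently Sly and Sun, proved that the partition functions of the antiferromagnetic Ising and hard-core models are hard to approximate throughout the tree non-uniqueness region. Their instances are loosely connected gadgets, and hence poor expanders. We study how much expansion the hardness can withstand.

Assume that $NP\not\subseteq P/\mathrm{poly}$. For every $\Delta\ge3$ we prove that the zero-field Ising model has no FPRAS on simple $\Delta$-regular Ramanujan graphs when its edge activity is below $\frac{\sqrt{\Delta-1}-1}{\sqrt{\Delta-1}+1}$. This is the Kesten–Stigum threshold, and it is also where the general second moment argument of Galanis, Štefankovič and Vigoda stops. In the rest of the non-uniqueness region we prove hardness under an eigenvalue bound that is optimal within a factor of two. For the hard-core model and large $\Delta$, hardness on Ramanujan graphs starts no later than fugacity $(e+o(1))/\sqrt\Delta$, which is optimal up to a constant factor.

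Our proof inserts a small hard instance into a Ramanujan graph whose Gibbs distribution is never analyzed. Instead, we show that a few local modifications lock this distribution into one state, whose effect on the instance can then be controlled.

## 1. Introduction

On graphs of maximum degree $\Delta$, the complexity of approximate counting changes at the uniqueness threshold of the infinite tree $\mathbb T_\Delta$. On good spectral expanders, efficient algorithms continue to work well past this threshold. In this paper we show that hardness eventually returns, even for the best possible expanders, and we locate its return up to a constant factor.

We consider two 2-spin systems on a graph $G=(V,E)$, with fixed rational parameters. In the *antiferromagnetic Ising model* with edge activity $0<B<1$, a configuration $\sigma\in\{-1,+1\}^V$ has weight $B^{m(\sigma)}$, where $m(\sigma)$ counts the monochromatic edges. There is no external field. In the *hard-core model* with fugacity $\lambda$, an independent set $I$ has weight $\lambda^{|I|}$. In both cases the partition function $Z_G$ is the sum of the weights. We write
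$$d=\Delta-1,\qquad \theta=\frac{1-B}{1+B}.$$

Non-uniqueness holds when $d\theta>1$ for the Ising model, and when $\lambda>\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$ for the hard-core model. In the interior of the uniqueness region there is an FPTAS [25, 30]. In the non-uniqueness region there is no FPRAS unless $NP=RP$. Following Sly [26], this was proved by Galanis, Štefankovič and Vigoda [11] and by Sly and Sun [27].

A second threshold appears in [11]. The general second moment argument there compares two copies of the model with a ferromagnet, and for the Ising model it requires
$$B\ \ge\ \frac{\sqrt d-1}{\sqrt d+1},\qquad\text{that is,}\qquad d\theta^2\le1 .$$
On random regular graphs, replica symmetry breaks beyond this point [8], and algorithms reaching up to it have recently been found [4, 24]. We show that worst-case hardness on optimal expanders holds everywhere beyond it.

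For a $\Delta$-regular graph with adjacency eigenvalues $\Delta=\xi_1\ge\dots\ge\xi_n$, let $\Lambda(G)=\max\{\xi_2,-\xi_n\}$. We call $G$ *Ramanujan* if $\Lambda(G)\le2\sqrt d$. All our graphs are simple.

**Theorem 1.** *Let $\Delta\ge3$ and $0<B<\frac{\sqrt{\Delta-1}-1}{\sqrt{\Delta-1}+1}$. Unless $NP\subseteq P/\mathrm{poly}$, there is no FPRAS for the Ising partition function on $\Delta$-regular Ramanujan graphs.*

The next theorem covers the remainder of the non-uniqueness region. Its eigenvalue bound decreases from $\Delta$ to $2\sqrt d$ as $\theta$ crosses this range.

**Theorem 2.** *Let $\Delta\ge3$, $1/d<\theta\le1/\sqrt d$ and $\Lambda>1/\theta+d\theta$. Unless $NP\subseteq P/\mathrm{poly}$, there is no FPRAS for the Ising partition function on $\Delta$-regular graphs with $\Lambda(G)\le\Lambda$.*

For the hard-core model, Chen, Chen, Chen, Yin and Zhang [7] proved rapid mixing under a condition on the least eigenvalue. On Ramanujan graphs it gives an FPRAS for $\lambda<1/(2\sqrt d-1)$. No algorithm can extend this range by more than a factor $2e+o(1)$.

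**Theorem 3.** *For every $\varepsilon>0$ there is $\Delta_0$ such that the following holds for all $\Delta\ge\Delta_0$ and $\lambda\ge(e+\varepsilon)/\sqrt\Delta$. Unless $NP\subseteq P/\mathrm{poly}$, there is no FPRAS for the hard-core partition function on $\Delta$-regular Ramanujan graphs.*

In all three theorems, even approximation within a factor $\exp(n^{1/40})$ on $n$-vertex graphs is ruled out. The following result limits any further improvement of Theorems 1 and 2.

**Theorem 4.** *Let $\Delta\ge3$ and $\Lambda<1/\theta$. There is an FPRAS for the Ising partition function on graphs of maximum degree $\Delta$ whose least adjacency eigenvalue is at least $-\Lambda$.*

Thus the eigenvalue bound in Theorem 2 is optimal within the factor $1+d\theta^2\le2$, which tends to one when $\theta=o(\Delta^{-1/2})$. On Ramanujan graphs the problem is easy for $\theta<1/(2\sqrt d)$ and hard for $\theta>1/\sqrt d$.

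We do not determine the exact thresholds. Also, our reduction uses advice that depends on the input size, so our assumption is stronger than $NP\ne RP$. It holds unless the polynomial hierarchy collapses.

### 1.1 Related Work

The closest hardness results concern Ising models whose weighted interaction matrix satisfies a spectral constraint [10, 13]. They do not give instances that are regular expanders. To our knowledge, no worst-case hardness of approximation was known for either model on Ramanujan graphs.

The spectral algorithms of [9, 18] apply to expanders when, roughly, $2\theta\Lambda<1$; see also [3]. Theorem 4 is a short application of the Bochner method [6] and an Ising analogue of the criterion in [7]. We include it for comparison and make no priority claim for it.

Inserting a prescribed subgraph into a nearly Ramanujan graph goes back to Kahale [16]; see also [20]. To obtain graphs that are exactly Ramanujan we use the results of Huang, McKenzie and Yau [15]. Implementing fields by trees, with a triangle to break symmetry, is in the spirit of [12]. Our freezing lemma combines planting with an energy increment argument, and its choice of a state of largest norm resembles the use of maximal overlaps by Subag [28].

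## 2. Proof Outline

Fix $0<s\le1/\sqrt d$ and put $\Lambda_s=1/s+ds$. Give a walk of length $j$ the weight $s^j$. A graph is *$(s,\kappa)$-thin* if, for every vertex, the non-backtracking walks starting there have total weight at most $\kappa$. It is *thin* if this holds for some finite $\kappa$. The *deficiency* of a graph of maximum degree at most $\Delta$ is $\sum_v(\Delta-\deg v)$.

The first step is hardness on thin graphs.

**Lemma 1.** *Let $1/d<s<\theta$. There are $\kappa,c>0$ such that it is NP-hard, under randomized reductions, to estimate $\log Z_H$ for the Ising model within $c|V(H)|$. Here $H$ ranges over $(s,\kappa)$-thin graphs of maximum degree at most $\Delta$ and deficiency at least $c|V(H)|$.*

The connection with [11] is visible at $s=1/\sqrt d$. A $\Delta$-regular graph with each edge subdivided once is on the border of being thin. Summing out the new vertices leaves a ferromagnet with activity $(1+B^2)/(2B)$, which is precisely the auxiliary ferromagnet in the second moment argument of [11].

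The second step places thin graphs inside expanders. A *host* is a $\Delta$-regular graph $G_0$ with an induced matching of $N$ oriented edges, whose endpoints are called *terminals*. To form a *completion with core $K$*, delete the matching and add a disjoint graph $K$. Then give each terminal one new edge, to another terminal or to $K$, so that the result is $\Delta$-regular.

**Lemma 2.** *Fix $\kappa$. For all large $N$ there is a host with $N$ matching edges and $2N^{10}$ vertices such that every completion $G$ with an $(s,\kappa)$-thin core has $\Lambda(G)\le\Lambda_s$.*

The main difficulty is that a completion with core $H$ need not reveal $Z_H$. The host may be a spin glass. It then exerts strong, unknown fields on $H$, and attaching $H$ may change which state of the host dominates. Moreover, expansion forbids attaching $H$ by only a few edges.

We deal with this in three stages. First, we modify $O(|V(H)|)$ edges so that the host can no longer change its state. Second, we combine the fields of this state through small gadgets, called ports, to produce a prescribed field. Third, we attach $H$ to the ports.

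For the Ising model the prescribed field is zero, and we put $Z_H^*=Z_H$. For the hard-core model let $f(x)=\lambda/(1+x)^d$. In the non-uniqueness region, $f\circ f$ has exactly three fixed points $Q^-<Q^*<Q^+$, with $f(Q^\pm)=Q^\mp$ and $|f'(Q^*)|>1$ (see [17] and [11, Section 3]). We let $Z_H^*$ be the partition function in which $v$ has fugacity $\lambda(1+Q^-)^{\deg v-\Delta}$.

**Theorem 5.** *Consider the Ising model, or the hard-core model with $\lambda>\lambda_c(\Delta)$. There is a constant $c_0$ with the following property. Fix $\kappa,\eta>0$. For all large $m$, a randomized polynomial-time algorithm with $\mathrm{poly}(m)$ bits of advice, depending only on $m$, does the following.*

*Its input is an $(s,\kappa)$-thin graph $H$ of maximum degree at most $\Delta$ and deficiency $2m$. It outputs $\Delta$-regular graphs $G,G'$, each with at most $|V(H)|+3m^{30}$ vertices, such that $\Lambda(G),\Lambda(G')\le\Lambda_s$ and, with probability at least $0.9$,*
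$$\Big|\log\frac{Z_G}{Z_{G'}}-\log Z_H^*-c_0m\Big|\le\eta m .$$

*Proofs of Theorems 1, 2 and 3.* The instances $H$ below have deficiency $\Theta(|V(H)|)$, which we make even by taking two copies. Approximating $Z_G$ and $Z_{G'}$ within a factor $\exp(n^{1/40})$ adds an error $o(m)$ in Theorem 5. Such an algorithm would therefore give polynomial-size randomized circuits that estimate $\log Z_H^*$ within $c|V(H)|$, for any fixed $c>0$. Randomness can be removed from circuits, so it suffices to show that this estimation problem is NP-hard.

For Theorem 1, apply Lemma 1 with $s=1/\sqrt d<\theta$. For Theorem 2, apply it with $s\in(1/d,\theta)$ so close to $\theta$ that $\Lambda_s\le\Lambda$.

For Theorem 3, let $s=1/\sqrt d$ and $k=\lceil\sqrt d\rceil$. Since $(k-1)s<1$, all $k$-regular graphs $H$ are $(s,\kappa)$-thin for a common $\kappa$. For these graphs, $Z_H^*$ is the hard-core partition function at fugacity
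$$\lambda'=\lambda(1+Q^-)^{k-\Delta}\ge Q^+.$$
Sly and Sun [27] show that for $k\ge3$ and $\lambda'>\lambda_c(k)$ it is NP-hard to approximate this quantity within $e^{c|V(H)|}$ on $k$-regular graphs, for some $c>0$.

As $\lambda_c(k)=(e+o(1))/\sqrt\Delta$, it remains to check that $Q^+\ge(1-o(1))\lambda$. Let $x=(1-\delta)\lambda$ with fixed $0<\delta<1/2$. Then $d\,f(x)\le2d/(1+\lambda/2)^{d-1}=o(1)$, uniformly in $\lambda\ge\Delta^{-1/2}$. Hence $f(f(x))\ge\lambda e^{-d f(x)}\ge x$ for large $\Delta$, so $f\circ f$ has a fixed point in $[x,\lambda]$. ∎

Sections 3 and 4 prove Lemmas 1 and 2. Section 5 contains the freezing lemma, Section 6 constructs the ports, and Section 7 proves Theorem 5. Theorem 4 is proved in Section 8.

## 3. Hardness on Thin Graphs

This section concerns the Ising model, with $1/d<s<\theta$.

### 3.1 The Gadget

**Lemma 3.** *There are $\kappa_0,a>0$ and bipartite $(s,\kappa_0)$-thin graphs $F_N$ of maximum degree at most $\Delta$ with the following property. Each $F_N$ has a set $U$ of $N$ vertices of degree two whose average spin $M=\frac1N\sum_{u\in U}\sigma_u$ satisfies $\mathbb E[M^2]\ge a^2-o(1)$ under the Gibbs distribution.*

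*Proof.* Let $\gamma(F)$ be the exponential growth rate of the number of non-backtracking walks in $F$. We first find a base graph $F$ with $1/\theta<\gamma(F)<1/s$, by gradual subdivision (compare [29]).

Start from a connected $\Delta$-regular bipartite graph of girth at least $g$, for which $\gamma=d$. Go through its edges cyclically, at each step lengthening the corresponding path by two. After $j$ full rounds, $\gamma=d^{1/(2j+1)}$, which tends to one. A non-backtracking walk of length $k$ uses a given edge at most $k/g+1$ times. Thus one step leaves a growth rate of at least $\gamma^{1/(1+2/g)}$. For large $g$, the first graph with $\gamma<1/s$ therefore has $\gamma>1/\theta$. Call it $F$, and let $o$ be one of its vertices of degree two.

The graph $F$ is $(s,\kappa_0)$-thin for some $\kappa_0$, and so are all its lifts. Amit and Linial [2] show that a random $N$-lift of a connected graph with more edges than vertices has, with probability $1-o(1)$, edge expansion at least a constant $h>0$. The expected number of cycles of each fixed length is bounded. Choose lifts $F_N$ with this expansion and with $o(N)$ cycles of each fixed length. Let $U$ be the fibre over $o$.

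We claim that bond percolation on $F_N$ with parameter $\theta$ has, with probability $1-o(1)$, a cluster containing $aN$ vertices of $U$. We use sprinkling as in [1]. Choose $\theta'\in(1/\gamma(F),\theta)$. The universal cover of $F$ has critical probability $1/\gamma(F)$ [19]. So at parameter $\theta'$, a lift of $o$ lies in an infinite cluster with some probability $4a>0$. For each fixed $k$, Chebyshev's inequality shows that with probability $1-o(1)$ at least $3aN$ vertices of $U$ lie in clusters of size at least $k$.

Now open further edges independently to reach parameter $\theta$. If the claim fails, these large clusters can be split into two groups, each with at least $aN$ vertices, which remain disconnected. By Menger's theorem the groups are joined by at least $haN$ edge-disjoint paths. At least half of these have length at most $2|E(F)|/(ha)$. Thus a given split survives with probability at most $e^{-c'N}$, where $c'>0$ does not depend on $k$. There are at most $2^{N|V(F)|/k}$ splits, and taking $k$ large proves the claim.

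Reversing the spins on one side of $F_N$ makes the model ferromagnetic, and $U$ lies within one side. So for $u,v\in U$, the correlation $\mathbb E[\sigma_u\sigma_v]$ is the connection probability in the random-cluster model with $p=1-B$ and cluster weight two. That model dominates bond percolation with parameter $p/(2-p)=\theta$ [14, Chapters 1 and 3]. Summing over $u,v$ proves the lemma. ∎

### 3.2 Proof of Lemma 1

We adapt the Max-Cut reduction of [26, 27]. Pass to a subsequence along which the law of $M$ converges. The limit is symmetric, and the largest point $m_*$ of its support is positive.

For a cubic graph $J$ on $q$ vertices, let
$$\beta(J)=\max_{x\in\{\pm1\}^q}\sum_{uv\in E(J)}(-x_ux_v).$$
By the inapproximability of Max-Cut on cubic graphs [5], it is NP-hard to estimate $\beta(J)$ within $\zeta q$, for some $\zeta>0$.

We choose, in this order, a small $\varepsilon$, a large odd $\ell$, a large $t$ and a large $N$. Replace each vertex of $J$ by a copy of $F_N$, and each edge by $t$ paths of length $\ell$. In each copy, the $3t$ endpoints form a uniformly random sequence of distinct vertices of $U$. Call the resulting graph $H$.

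Its size and deficiency are $\Theta(q)$, and its maximum degree is at most $\Delta$. Apart from its two ends, a non-backtracking walk alternates between walks inside copies and complete traversals of paths. Once $\kappa_0s^\ell\le1/2$, summing a geometric series shows that $H$ is $(s,\kappa)$-thin with $\kappa$ independent of $J$.

An edge has weight proportional to $1-\theta\sigma_y\sigma_z$. Summing out the interior of a path therefore gives a weight proportional to $1-\tau\sigma_y\sigma_z$, where $\tau=\theta^\ell$. Up to a known factor, $Z_H$ equals
$$X=\mathbb E\prod_{\text{paths }yz}(1-\tau\sigma_y\sigma_z),$$
where the copies have independent Gibbs distributions. Write $M_u$ for the average spin of $U$ in copy $u$.

*Upper bound.* For large $N$, a sequence of $3t$ independent vertices of $U$ has distinct entries with probability at least $1/2$. Hence the mean of $X$ over the endpoints is at most
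$$2^q\,\mathbb E\exp\Big(-\tau t\sum_{uv\in E(J)}M_uM_v\Big).$$
Let $b$ count the copies with $|M_u|>m_*+\varepsilon$. By multilinearity, $-\sum M_uM_v\le(m_*+\varepsilon)^2\beta(J)+3b$. For large $N$ each copy is counted with probability at most $e^{-3t}$, so $\mathbb E e^{3tb}\le2^q$. By Markov's inequality, with probability $1-o(1)$ as $q\to\infty$,
$$\log X\le\tau t\big(m_*^2\beta(J)+5\varepsilon q\big)+3q.$$

*Lower bound.* Let $x$ attain $\beta(J)$, and condition copy $u$ on $|M_u-x_um_*|<\varepsilon$. For large $N$ each of these events has probability at least some $p=p(\varepsilon)>0$. Write $\bar\sigma_y$ for the conditional mean spins. For $\tau\le1/2$, Jensen's inequality gives
$$\log X\ge q\log p-\sum_{\text{paths }yz}\big(\tau\bar\sigma_y\bar\sigma_z+\tau^2\big).$$
The sum $-\sum\bar\sigma_y\bar\sigma_z$ has mean at least $t(m_*^2\beta(J)-3\varepsilon q)$. It depends on $q$ independent choices of endpoints, each of which changes it by at most $6t$. So it is within $o(q)$ of its mean with probability $1-o(1)$.

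Together, these bounds give
$$\Big|\frac{\log X}{\tau tq}-\frac{m_*^2\beta(J)}q\Big|\le5\varepsilon+2\tau+\frac{3+\log(1/p)}{\tau t}+o(1).$$
We choose the constants so that the right side is below $\zeta m_*^2/2$. An estimate of $\log Z_H$ within $c|V(H)|$, for small $c$, then determines $\beta(J)$ within $\zeta q$. ∎

## 4. Completions of Ramanujan Graphs

We use two results of Huang, McKenzie and Yau [15] on a uniformly random $\Delta$-regular graph with $n$ vertices, for fixed $\Delta\ge3$.

1. With probability $1-o(1)$, every nontrivial eigenvalue is within $n^{-2/3+o(1)}$ of the corresponding quantile of the Kesten–McKay law.
2. Up to a positive constant factor, each of $n^{2/3}(\xi_2-2\sqrt d)$ and $n^{2/3}(-\xi_n-2\sqrt d)$ converges to the GOE Tracy–Widom law. This law gives mass about $0.83$ to the negative axis.

The Kesten–McKay density vanishes like a square root at $\pm2\sqrt d$. Hence for all large even $n$ there is a graph $G_0$, with $o(n)$ cycles of each fixed length, such that
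$$\Lambda(G_0)\le2\sqrt d-n^{-0.7},\qquad \#\{i\ge2:|\xi_i|\ge2\sqrt d-x\}=O(nx^{3/2}+n^{0.1})\quad(x>0).\tag{1}$$

*Proof of Lemma 2.* Take $n=2N^{10}$. Let $\mathbf A$ denote adjacency matrices, and put
$$\mathbf P=\tfrac\Delta n\mathbf 1\mathbf 1^{T},\qquad \bar{\mathbf A}=\mathbf A_{G_0}-\mathbf P,\qquad \mathbf R=(\Lambda_s\mp\bar{\mathbf A})^{-1}.$$
We treat both signs together. The matrix $\mathbf R$ is positive definite, with norm at most $n^{0.7}$.

*Choosing the matching.* Let $\mathbf R_T$ be obtained by capping the eigenvalues of $\mathbf R$ at $T$. Summing (1) over dyadic values of $x$ gives
$$\tfrac1n\operatorname{tr}(\mathbf R-\mathbf R_T)=O(T^{-1/2}+n^{-0.2}).$$
In particular, $\operatorname{tr}\mathbf R=O(n)$ and $\operatorname{tr}\mathbf R^2=O(n^{1.7})$.

For fixed $T$, the matrix $\mathbf R_T$ is a fixed continuous function of $\bar{\mathbf A}$, so it is uniformly approximable by polynomials in $\bar{\mathbf A}$. The remainder $\mathbf R-\mathbf R_T$ is positive semidefinite, so its trace controls its $2\times2$ principal blocks on average. Since $G_0$ is locally tree-like, the block of $\mathbf R$ on a random edge converges in probability to the corresponding block for $\mathbb T_\Delta$. That block is
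$$\begin{pmatrix}1/s&\mp1\\ \mp1&1/s\end{pmatrix}^{-1}.\tag{2}$$
Indeed, the resolvent entry at the root of the $d$-ary tree is $s$, the smaller solution of $1/s=\Lambda_s-ds$. The case $s=1/\sqrt d$ follows by monotone convergence.

Thus all but $o(n)$ edges have blocks within $o(1)$ of (2), for both signs. Sample $N$ of these edges independently, and let $W$ be the set of their endpoints. With probability $1-o(1)$ they form an induced matching. The expected sum of squares of the entries of $\mathbf R$ between different sampled edges is
$$O(N^2n^{-2}\operatorname{tr}\mathbf R^2)=O(1/N).$$
So we can fix an induced matching for which $\mathbf R_{WW}$ is within $o(1)$, in operator norm, of the block diagonal matrix with blocks (2).

For every vector $y$ we have $y^T\mathbf R^{-1}y\ge y_W^T(\mathbf R_{WW})^{-1}y_W$. Let $\Gamma$ be $G_0$ with the matching deleted. The deletion cancels the entries $\mp1$, and gives
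$$\Lambda_s|y|^2\mp y^T(\mathbf A_\Gamma-\mathbf P)y\ \ge\ |y_W|^2/s',\tag{3}$$
where $s\le s'=s+o(1)$.

*Using thinness.* Let $K$ be an $(s,\kappa)$-thin core with degree matrix $\mathbf D$, and let the matrix $\mathbf N_j$ count its non-backtracking walks of length $j$. The usual recurrence for these matrices gives, for real $|r|\le s$,
$$\mathbf L(r)\sum_{j\ge0}r^j\mathbf N_j=(1-r^2)\mathbf I,\qquad\text{where }\ \mathbf L(r)=\mathbf I-r\mathbf A_K+r^2(\mathbf D-\mathbf I).$$
The series has norm at most $\kappa$. So every eigenvalue of $\mathbf L(r)$ has absolute value at least $(1-s^2)/\kappa$. As $\mathbf L(0)=\mathbf I$, continuity shows that these eigenvalues are positive.

*The completion.* Let $G$ be a completion with core $K$, and extend $\mathbf P$ by zeros. Evaluate the quadratic form of $\Lambda_s\mp(\mathbf A_G-\mathbf P)$ at a vector equal to $y$ on $\Gamma$ and $z$ on $K$. By (3), each terminal $u$ supplies a term $y_u^2/s'$, which we combine with its new edge.

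An edge between two terminals then contributes a nonnegative amount, since $s'<1$. An edge from $u$ to $v\in K$ contributes $y_u^2/s'\mp2y_uz_v\ge-s'z_v^2$. The form is therefore at least
$$z^T\big(\Lambda_s-s'(\Delta-\mathbf D)\mp\mathbf A_K\big)z\ \ge\ \tfrac1s\,z^T\mathbf L(\pm s)z-\Delta(s'-s)|z|^2,$$
which is nonnegative for large $N$. Thus $\|\mathbf A_G-\mathbf P\|\le\Lambda_s$. Since $\mathbf P$ is positive semidefinite of rank one, $\Lambda(G)\le\Lambda_s$. ∎

## 5. Freezing a Gibbs Distribution

The following lemma applies to an arbitrary distribution $\mu$. In our application, $x$ is a local modification of the host and $w_x(\sigma)$ is the factor by which it changes the weight of $\sigma$. We write $\nu(\cdot)$ for expectation under a distribution $\nu$. Inequalities between distributions are pointwise.

**Lemma 4.** *Fix $C\ge1$ and $0<\delta<1$. Let $\mu$ and $\pi$ be distributions on finite sets $\Omega$ and $\mathcal X$, let $w_x:\Omega\to[1/C,C]$ for $x\in\mathcal X$, and let $D\ge1$. There are an integer $M=O_{C,\delta}(D)$, a distribution $P\le C^4\pi$ and a function $g$ on $\mathcal X$ with the following property.*

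*Draw $x_1,\dots,x_M$ independently from $P$, and let $\mu^*\propto\mu\prod_iw_{x_i}$. With probability at least $3/4$, every distribution $\nu\le e^D\mu^*$ satisfies*
$$\mathbb E_{x\sim\pi}\big(\nu(w_x)-g(x)\big)^2\le\delta^2 .$$

*Proof.* Norms and inner products are in $L^2(\pi)$, and $\nu(w)$ denotes the function $x\mapsto\nu(w_x)$. Put $\varepsilon_1=\delta^2/5$, and define $\varepsilon$ by $8C^5\sqrt{3\varepsilon}=\varepsilon_1/(2C^2)$. For $L\ge D$ let
$$\Psi(L)=\max_{\nu\le e^L\mu}\|\nu(w)\|^2,\qquad M=\Big\lceil\frac{2C^2}{\varepsilon_1}\Big(2L+\log\frac{8C^4}{\varepsilon\varepsilon_1}\Big)\Big\rceil,\qquad L'=L+\log\frac{C^2}\varepsilon+2M\log C.$$
The function $\Psi$ is nondecreasing and at most $C^2$. Iterating $L\mapsto L'$ at most $\lceil C^2/\varepsilon\rceil$ times from $D$, we find $L=O_{C,\delta}(D)$ with $\Psi(L')\le\Psi(L)+\varepsilon$.

Let $\nu_*$ attain $\Psi(L)$, and set
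$$g=\nu_*(w),\qquad P=\frac{g^2\pi}{\|g\|^2},\qquad\varphi(\sigma)=\langle w(\sigma),g\rangle\in[0,C^2].$$
Expanding the square shows that
$$\|\nu(w)-g\|^2\le\varepsilon+2\big(\|g\|^2-\nu(\varphi)\big)\qquad\text{whenever }\nu\le e^{L'}\mu.\tag{4}$$
It remains to show that $\mu^*$ rarely gives $\varphi$ a small value. Let
$$F=\prod_{i=1}^M\frac{w_{x_i}}{g(x_i)},\qquad S=\{\varphi\ge\|g\|^2-\varepsilon\},\qquad S'=\{\varphi<\|g\|^2-\varepsilon_1\}.$$

*The set $S$ keeps its weight.* Since $\nu_*(\varphi)=\|g\|^2$, we have $\nu_*(S)\ge\varepsilon/C^2$, and so $\mu(S)\ge e^{-L}\varepsilon/C^2$. Let $\nu_i\propto\mathbf 1_S\,\mu\prod_{j\le i}w_{x_j}$. Then $\nu_i\le e^{L'}\mu$, and (4) gives $\|\nu_i(w)-g\|\le\sqrt{3\varepsilon}$. Moreover,
$$\mu(\mathbf 1_SF)=\mu(S)\prod_{i=1}^M\frac{\nu_{i-1}(w_{x_i})}{g(x_i)}.$$
As $x_i$ is independent of $\nu_{i-1}$, the logarithm of each factor has expected absolute value at most $C^5\sqrt{3\varepsilon}$. By Markov's inequality, with probability at least $7/8$,
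$$\mu(F)\ge\mu(S)\,e^{-\varepsilon_1M/(2C^2)}.$$

*The set $S'$ loses its weight.* For $\sigma\in S'$, our choice of $P$ gives
$$\mathbb EF(\sigma)=\big(\varphi(\sigma)/\|g\|^2\big)^M\le e^{-\varepsilon_1M/C^2}.$$
So with probability at least $7/8$ we have $\mu(\mathbf 1_{S'}F)\le8e^{-\varepsilon_1M/C^2}$.

When both events occur, the definition of $M$ gives $\mu^*(S')\le e^{-L}\varepsilon_1/C^2$. Any $\nu\le e^D\mu^*$ then has $\nu(S')\le\varepsilon_1/C^2$, and hence $\|g\|^2-\nu(\varphi)\le2\varepsilon_1$. Also $\nu\le e^DC^{2M}\mu\le e^{L'}\mu$. By (4), $\|\nu(w)-g\|^2\le5\varepsilon_1=\delta^2$. ∎

## 6. Patterns, Tests and Ports

Let $\mathbf B$ be the matrix of edge weights. It is $\left(\begin{smallmatrix}B&1\\1&B\end{smallmatrix}\right)$ for the Ising model. It is $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ for the hard-core model, whose spins are $0$ (vacant) and $1$ (occupied).

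Let $\mathcal M$ be the set of nonnegative $2\times2$ matrices $t$ with $\operatorname{tr}(t\mathbf B)=1$. For the hard-core model we also require $t(1,b)\le\lambda t(0,b)$ and $t(a,1)\le\lambda t(a,0)$ for all $a,b$. Such a matrix describes the weights of the two endpoints of a deleted edge. The set $\mathcal M$ is compact and convex. For $t\in\mathcal M$, all entries of $\mathbf Bt\mathbf B$ lie in $[b_0,1/b_0]$, where $b_0>0$ depends only on the model.

Our *target* $t^*\in\mathcal M$ is proportional to $u^*u^{*T}$, where $u^*=(1,1)^T$ for the Ising model and $u^*=(1,Q^-)^T$ for the hard-core model.

A *pattern* $\Xi$ consists of a core graph and $k$ ordered pairs of formal terminals, called *slots*. Each formal terminal has one edge, to another formal terminal or to the core, and all core vertices have total degree $\Delta$.

The *value* $\Xi(t_1,\dots,t_k)$ is the partition function of the pattern in which core vertices and all edges have their usual weights, and the two spins of slot $i$ are weighted by $t_i$. The value is multilinear, and it is positive on $\mathcal M^k$. The *trivial* pattern has an empty core and one slot, whose terminals are joined. Its value on $\mathcal M$ is one.

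### 6.1 Recognizing the Target

**Lemma 5.** *For each $t\in\mathcal M\setminus\{t^*\}$ there is a pattern $\Xi$ with a thin core such that $\Xi(t,\dots,t)\ne\Xi(t^*,\dots,t^*)$.*

*Proof.* Suppose that all these values agree. The two ways of matching the terminals of one slot to those of another have values $\operatorname{tr}(t\mathbf Bt\mathbf B)$ and $\operatorname{tr}(t\mathbf Bt^T\mathbf B)$. Both equal one at $t^*$.

The first value is $1-2\det t\det\mathbf B$, so $t=uv^T$ has rank one. The second is then
$$(u^T\mathbf Bu)(v^T\mathbf Bv)=1+\det\mathbf B\cdot\det(u,v)^2.$$
Hence we may take $v=u\ge0$.

Next take as the core two cycles of length $j\ge3$, with each slot joined once to each cycle. The value is $(\operatorname{tr}\mathbf T^j)^2$, where $\mathbf T$ is the transfer matrix along a cycle. These values determine the nonzero eigenvalues of $\mathbf T$ with their multiplicities, and hence determine $\operatorname{tr}\mathbf T$.

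For the Ising model with $u\propto(1+a,1-a)^T$, the trace is a constant multiple of
$$\frac{(1+\theta a)^{\Delta-2}+(1-\theta a)^{\Delta-2}}{(1-\theta a^2)^{(\Delta-2)/2}},$$
which is uniquely minimized at $a=0$. For the hard-core model with $u\propto(1,x)^T$, it is $\big((1+x)^2/(1+2x)\big)^{(\Delta-2)/2}$, which is strictly increasing for $x\ge0$. In both cases $t=t^*$. ∎

### 6.2 Producing the Target

A *branch* is a connected rooted graph with dangling edges called *inputs*. Counting inputs, the root has degree $d$ and every other vertex has degree $\Delta$.

Given a nonzero vector $u\ge0$, let each input at a vertex of spin $a$ contribute the factor $(\mathbf Bu)(a)$. The *output* is the vector of partition functions with the root spin fixed. A branch is *$\varepsilon$-light* if it is thin and the non-backtracking walks of positive length from the root to itself have total weight at most $\varepsilon$. Trees are $0$-light.

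**Lemma 6.** *Let $\varepsilon>0$ and let $u\ge0$ be nonzero, with $u(1)\le\lambda u(0)$ in the hard-core case. There are $\varepsilon$-light branches whose outputs on $u$ are arbitrarily close in direction to $u^*$.*

*Proof.* For the Ising model, write vectors as multiples of $(e^h,e^{-h})^T$ with $h\in[-\infty,\infty]$. A vertex receiving $h_1,\dots,h_d$ outputs $-\sum_i\psi(h_i)$, where $\psi(h)=\operatorname{artanh}(\theta\tanh h)$. The function $\psi$ is odd, increasing, bounded and $\theta$-Lipschitz.

The complete $d$-ary trees with $r$ and $r+1$ levels have outputs of opposite signs, or both output zero. Pass from the first tree to the second by replacing one input at a time by a vertex with $d$ inputs. Each replacement changes the output by $O(\theta^r)$. Some intermediate tree therefore has output $O(\theta^r)$.

For the hard-core model, write vectors as multiples of $(1,x)^T$. The complete tree with $r$ levels outputs the iterate $f^r(x)$. If $x\ne Q^*$, this tends to $Q^-$ along the even or the odd values of $r$.

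It remains to treat the input $x=Q^*$, which we abbreviate to $Q$. A triangle, regarded as a branch, outputs
$$\frac{Q(1+Q)^2}{1+2Q+2Q^2}\ne Q.$$
Place a path of $\ell$ vertices above its root, each with $d-1$ inputs. Each of these vertices applies the map $y\mapsto Q(1+Q)/(1+y)$, which multiplies $|y-Q|$ by at least $Q/(1+\lambda)$. So the output of this graph is at distance at least $e^{-O(\ell)}$ from $Q$.

Attach a copy of it at each of the $d^r$ inputs of a complete tree with $r$ levels. Since $Q$ is repelling, any prescribed closeness to $Q^-$ is reached with some $r=O(\ell)$.

We check that this branch is light for large $\ell$. A non-backtracking walk can reverse direction only in a triangle, and the walks inside a triangle from a given vertex have total weight at most $6$. Since $ds^2\le1$, the paths from one triangle to all the others have total weight at most
$$\sum_{j=1}^rd^js^{2(j+\ell)}\le rd^{-\ell}.$$
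So the branch is thin for large $\ell$. The walks from the root to itself have total weight at most $6\,d^rs^{2(r+\ell)}\sum_{j\ge0}(6rd^{-\ell})^j$, which is $O(d^{-\ell})$. ∎

A *port pattern* $\Pi$ is a pattern whose core consists of two copies of a branch, with their roots joined by a marked oriented edge. Let $\Pi^\circ(t_1,\dots,t_k)$ be the $2\times2$ matrix obtained by omitting the weight of the marked edge and fixing the spins of its ends. It is multilinear, and $\Pi^\circ/\Pi\in\mathcal M$ when all $t_i\in\mathcal M$.

**Lemma 7.** *For every $t\in\mathcal M$ and $\varepsilon>0$ there is a port pattern with $\varepsilon$-light branches such that $\|\Pi^\circ/\Pi-t^*\|<\varepsilon$ at $(t,\dots,t)$.*

*Proof.* Each row of $t\mathbf B$ is positive or zero. By the Perron–Frobenius theorem, or directly if a row is zero, its normalized powers converge to a matrix $uv^T$ with $u\ge0$ nonzero and $v>0$. Since $u\propto t\mathbf Bu$, the vector $u$ satisfies the hypothesis of Lemma 6.

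Join $2r$ slots in a chain by edges between terminals, with the last $r$ slots reversed. The two free terminals of the chain have weight matrix
$$(t\mathbf B)^{r-1}\,t\mathbf Bt^T\,\big((t\mathbf B)^{r-1}\big)^T,$$
which converges in direction to $uu^T$.

Take two copies of a branch from Lemma 6, with output $u'$ close to $u^*$, and connect corresponding inputs through such chains. As $r\to\infty$, the matrix $\Pi^\circ$ converges in direction to $u'u'^T$. ∎

We can *plug* port patterns $\Pi_1,\dots,\Pi_j$ into a pattern $\Xi$ with $j$ slots. To do so, delete the marked edges and use their ends as the terminals of $\Xi$. The result is a pattern with value $\Xi(\Pi_1^\circ,\dots,\Pi_j^\circ)$.

**Lemma 8.** *Suppose that the core of $\Xi$ is $(s,\kappa)$-thin, with $\kappa\ge1$. Suppose that the ports come from a fixed finite list and have $\frac1{2\Delta\kappa}$-light branches. Then plugging produces an $(s,\kappa')$-thin core, where $\kappa'$ depends only on $\kappa$ and the list.*

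*Proof.* The new core consists of the old core with branches hanging from it, together with pairs of branches joined by an edge. Apart from initial and final pieces inside branches, a non-backtracking walk in the first part alternates between walks in the old core and excursions into branches. One walk followed by one excursion has total weight at most $\kappa\cdot\Delta\cdot\frac1{2\Delta\kappa}=\frac12$. The resulting geometric series converges. The same argument applies to a pair of branches. ∎

## 7. The Reduction

We now prove Theorem 5. It suffices to obtain error $O(\eta m)$, with an implicit constant depending only on the model.

### 7.1 Choice of Patterns

By Lemma 5 and compactness, the set $\{t\in\mathcal M:\|t-t^*\|\ge\eta\}$ has a finite open cover with the following property. There are $\eta_0>0$ and, for each member $O$, a pattern $\Xi_O$ with a thin core such that
$$|\Xi_O(t_1',\dots,t_j')-\Xi_O(t_1,\dots,t_j)|\ge\eta_0\quad\text{if all }t_i'\in O\text{ and all }\|t_i-t^*\|\le\eta_0.\tag{5}$$
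We call these patterns, together with the trivial pattern, the *tests*. Increase $\kappa$ so that their cores are $(s,\kappa)$-thin.

By Lemma 7 and compactness, $\mathcal M$ has a second finite open cover, with a port pattern for each member. This pattern has $\frac1{2\Delta\kappa}$-light branches, and it satisfies $\|\Pi^\circ/\Pi-t^*\|\le\eta_0$ whenever all its arguments lie in that member.

Choose $C$ so that all tests with these port patterns plugged in have values in $[1/C,C]$ on $\mathcal M$. Let $\kappa'$ be given by Lemma 8. Take the host $G_0$ of Lemma 2 for $\kappa'$, with $N=m^3$.

Let $\mu$ be the Gibbs distribution of $G_0$, restricted to the non-terminal vertices. For such a configuration $\sigma$ and a matching edge $i$, let $T_i(\sigma)\in\mathcal M$ be the normalized weight matrix of its two terminals given $\sigma$, with the edge itself omitted.

An *operation* $x$ is a pattern $\Xi$ together with matching edges $i_1,\dots,i_k$ for its slots. We put
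$$w_x(\sigma)=\Xi(T_{i_1}(\sigma),\dots,T_{i_k}(\sigma)).$$
If a collection of operations uses each matching edge at most once, performing them produces a completion $G$, and
$$Z_G=Z_{G_0}\cdot\mu\Big(\prod_xw_x\Big).\tag{6}$$

A *port* is an operation with a port pattern $\Pi$. For a port we also put $t_x=\Pi^\circ(T_{i_1},\dots,T_{i_k})$. A *random port* has a uniformly chosen pattern from our list and independent uniform matching edges. Let $\pi$ be the law of a uniformly chosen test with independent random ports plugged in.

### 7.2 Decomposition into Pure Distributions

For a distribution $\alpha$, define $\tilde w_x^\alpha$ by replacing each $T_i$ by its mean $\alpha(T_i)$ in the definition of $w_x$. For a port define $\tilde t_x^\alpha$ in the same way, and put
$$r_x^\alpha=\tilde t_x^\alpha/\tilde w_x^\alpha\in\mathcal M .$$
Call $\alpha$ *$\delta$-pure* if $\mathbb E_{x\sim\pi}|\alpha(w_x)-\tilde w_x^\alpha|\le\delta$ and, for a random port, $\mathbb E\|\alpha(t_x)-\tilde t_x^\alpha\|\le\delta$. The next statement is the standard pinning lemma [21, 22].

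**Lemma 9.** *For each $\delta>0$ there is a constant $R_\delta$ such that every distribution $\nu$ is a mixture in which, apart from total weight $\delta$, all components $\alpha$ are $\delta$-pure and satisfy $\alpha\le R_\delta\nu$.*

*Proof.* Let $k$ bound the number of slots in an operation drawn from $\pi$, and let $i_1,i_2,\dots$ be independent uniform matching edges. Let $h_j$ be the entropy of $T_{i_{j+1}}$ given $T_{i_1},\dots,T_{i_j}$ and all the indices. Each $T_i$ takes at most $4^d$ values, so $h_j$ is a nonincreasing sequence in $[0,d\log4]$.

For any $R$, some $j\le R$ therefore has $h_j-h_{j+k}=O(1/R)$. Conditioned on the first $j$ variables, the mean relative entropy of the next $k$ from the product of their marginals is at most $k(h_j-h_{j+k})$. Fix $i_1,\dots,i_j$ for which this bound holds, and decompose $\nu$ according to the values of $T_{i_1},\dots,T_{i_j}$.

For large $R$, the inequalities of Pinsker and Markov show that the components which are not $\delta$-pure have total weight at most $\delta/2$. The components of weight below $\delta4^{-dR}/2$ also have total weight at most $\delta/2$. ∎

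### 7.3 Ports that Survive Reweighting

Let $\delta$ be a small constant, chosen after all those in Section 7.1. Apply Lemma 4 with
$$e^D=R_\delta\,(C/b_0)^{2m}.$$
It draws $O(m)$ operations from a distribution of bounded density with respect to $\pi$. The probability that some matching edge is used twice is $O(m^2/N)=o(1)$. Fix an outcome without repetitions for which the conclusion of Lemma 4 holds. Let $G^*$ be the resulting completion. The law of its non-terminal host spins is $\mu^*$.

By Lemma 9 we can fix a $\delta$-pure $\alpha\le R_\delta\mu^*$. Call a port $x$ *good* if $\|r_x^\alpha-t^*\|\le\eta_0$. Some member of the second cover contains $\alpha(T_i)$ for a constant fraction of the indices $i$. So a random port is good with probability at least a constant $p_0>0$, which does not depend on $\delta$.

**Lemma 10.** *If $\delta$ is small enough, then every distribution $\nu\le(C/b_0)^{2m}\mu^*$ satisfies, for a random port $x$,*
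$$\mathbb E\bigg[\Big\|\frac{\nu(t_x)}{\nu(w_x)}-t^*\Big\|\ \bigg|\ x\text{ is good}\bigg]\le2\eta .$$

*Proof.* Here $o(1)$ refers to $\delta\to0$, uniformly in $m$ and $\nu$. Let $\alpha'\le e^D\mu^*$ be $\delta$-pure. Lemma 4 applies to both $\alpha$ and $\alpha'$, so
$$\mathbb E_{y\sim\pi}\big|\tilde w_y^\alpha-\tilde w_y^{\alpha'}\big|\le4\delta.\tag{7}$$
If $y$ is obtained by plugging the ports $x_1,\dots,x_j$ into $\Xi_O$, then multilinearity gives
$$\Xi_O(r_{x_1}^\alpha,\dots,r_{x_j}^\alpha)=\frac{\tilde w_y^\alpha}{\tilde w_{x_1}^\alpha\cdots\tilde w_{x_j}^\alpha},$$
and likewise for $\alpha'$. All quantities on the right lie in $[1/C,C]$. Apply (7) to the test $\Xi_O$ and to the trivial test. For independent random ports, it shows that the left sides for $\alpha$ and $\alpha'$ differ by $O(\delta)$ in expectation.

Let $p_O$ be the probability that a random port is good and has $r_x^{\alpha'}\in O$. By (5), $\eta_0p_O^{\,j}=O(\delta)$. Summing over $O$, a random port is good and has $\|r_x^{\alpha'}-t^*\|\ge\eta$ with probability $o(1)$. By the purity of $\alpha'$,
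$$\|\alpha'(t_x)-\alpha'(w_x)t^*\|\le\eta\,\alpha'(w_x)+E_x,$$
where $E_x\ge0$ and $\mathbb E[E_x\mid x\text{ is good}]=o(1)$.

Now decompose $\nu$ by Lemma 9 and average this inequality over the components. The exceptional components contribute $O(\delta)$. Dividing by $\nu(w_x)\ge1/C$ gives the bound $\eta+o(1)$. ∎

### 7.4 Finishing the Proof of Theorem 5

The advice consists of $G_0$ with its matching, the operations producing $G^*$, and the list of good ports. It has polynomial length, because each port pattern has a bounded number of slots.

Given $H$, attach formal terminals along its $2m$ missing edges and pair them arbitrarily into slots. This gives a pattern $\Xi_H$ with core $H$. Draw independent random ports $x_1,\dots,x_m$, each conditioned to be good. Let $G'$ be obtained from $G^*$ by performing these ports as operations. Let $G$ be obtained by plugging them into $\Xi_H$ instead.

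With probability $1-O(m^2/N)$ no matching edge is used twice; otherwise we output $G_0$ twice. By Lemmas 2 and 8, both graphs satisfy the required eigenvalue bound. They have at most $|V(H)|+2m^{30}+O(m)$ vertices.

We compare their partition functions by changing one port at a time. For $0\le j\le m$ let
$$Y_j=\mu^*\Big(\Xi_H\big(t_{x_1},\dots,t_{x_j},\,w_{x_{j+1}}t^*,\dots,w_{x_m}t^*\big)\Big).$$
When there are no repetitions, (6) gives
$$Y_m=\frac{Z_G}{Z_{G^*}},\qquad Y_0=\Xi_H(t^*,\dots,t^*)\,\frac{Z_{G'}}{Z_{G^*}}.$$
Also $\Xi_H(t^*,\dots,t^*)=e^{c_0m}Z_H^*$. Here $e^{c_0}=(1+B)/2$ for the Ising model, and $e^{c_0}=(1+Q^-)^2/(1+2Q^-)$ for the hard-core model.

Split $Y_j$ and $Y_{j-1}$ according to the spins $a,b$ of the vertices of $H$ adjacent to slot $j$. This gives
$$Y_j=\sum_{a,b}c_{ab}\,\big(\mathbf B\,\nu_{ab}(t_{x_j})\,\mathbf B\big)_{ab},\qquad Y_{j-1}=\sum_{a,b}c_{ab}\,\nu_{ab}(w_{x_j})\,(\mathbf Bt^*\mathbf B)_{ab},$$
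where the numbers $c_{ab}\ge0$ and the distributions $\nu_{ab}$ do not depend on $x_j$. We omit terms with $c_{ab}=0$.

Each $\nu_{ab}$ is a mixture, over configurations of $H$, of distributions obtained from $\mu^*$ by reweighting with $m-1$ factors in $[b_0/C,\,C/b_0]$. Therefore $\nu_{ab}\le(C/b_0)^{2m}\mu^*$.

The entries of $\mathbf Bt\mathbf B$ are at least $b_0$ on $\mathcal M$, so their logarithms are Lipschitz there. Hence
$$\Big|\log\frac{Y_j}{Y_{j-1}}\Big|\le C_0\sum_{a,b}\Big\|\frac{\nu_{ab}(t_{x_j})}{\nu_{ab}(w_{x_j})}-t^*\Big\|,$$
where $C_0$ depends only on the model. By Lemma 10, the right side has expectation at most $8C_0\eta$. Summing over $j$ and applying Markov's inequality, $|\log(Y_m/Y_0)|\le160\,C_0\eta m$ with probability at least $0.95$. This proves Theorem 5. ∎

## 8. Remaining Proof: The Algorithm

*Proof of Theorem 4.* Let $\mu$ be the Gibbs distribution, and let $\sigma^u$ be $\sigma$ with the spin at $u$ reversed. Consider the reversible generator $\mathcal L=\sum_u\mathcal L_u$, where
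$$\mathcal L_uh(\sigma)=\sqrt{\mu(\sigma^u)/\mu(\sigma)}\;\big(h(\sigma^u)-h(\sigma)\big).$$

Fix $u\ne v$, put $\vartheta=\theta\mathbf A_{uv}$, and condition on all other spins. The spins $(a,b)$ at $(u,v)$ then have a law of the form $\rho(a,b)=p_aq_b(1-\vartheta ab)$. We have
$$\rho(a,b)\,\mathcal L_uh(a,b)=-a\,q_b\sqrt{p_+p_-(1-\vartheta^2)}\,\big(h(+,b)-h(-,b)\big),$$
and a symmetric formula for $v$. Multiplying these, dividing by $p_aq_b$ and summing gives
$$\rho\big((1-\vartheta ab)\,\mathcal L_uh\,\mathcal L_vh\big)=(1-\vartheta^2)\sqrt{p_+p_-q_+q_-}\,\Big(\sum_{a,b}ab\,h(a,b)\Big)^2\ge0 .$$

Put $g_u=\sigma_u\mathcal L_uh$. Summing over all pairs $u\ne v$, we obtain
$$\mu\big((\mathcal Lh)^2\big)\ \ge\ \mu\big(g^T(\mathbf I+\theta\mathbf A)g\big)\ \ge\ (1-\theta\Lambda)\sum_u\mu\big((\mathcal L_uh)^2\big).$$
The nonzero eigenvalues of $-\mathcal L_u$ have the form $c+1/c\ge2$. So the last sum is at least $2\mu(-h\mathcal Lh)$, and $\mathcal L$ has spectral gap at least $2(1-\theta\Lambda)$.

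All flip rates are at most $B^{-\Delta/2}$, and $\min\mu\ge e^{-O(n)}$. The corresponding lazy discrete chain therefore mixes in $O(n^2)$ steps. The same holds at every activity in $[B,1]$, so the standard annealing reduction from counting to sampling [23] gives an FPRAS. ∎
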